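\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\Ups}{\Upsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A short proof of the first-order correction formula for invariant states of linear quantum stochastic systems under Weyl perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
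This paper deals with an open quantum harmonic oscillator with a Hurwitz dynamics matrix and vacuum input fields. Its Hamiltonian and coupling operators are perturbed by absolutely integrable superpositions of Weyl operators. Vladimirov, Petersen and James expressed the first-order correction of the invariant quasi-characteristic function through two explicit influence functions. We give a short proof of their theorem, with the same definition of the correction as the steady-state solution of the variational equation. The dissipative part of the generator is written through a skew bilinear form, and two elementary values of this form replace the convolution kernels and generalized functions of the original proof. The argument includes convergence to the steady state from any initial state with finite second moments. Under a logarithmic integrability condition on the perturbations, it also shows that the correction is the actual derivative along any family of perturbed invariant states with bounded second moments.
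\end{abstract}

\noindent\textbf{Keywords:} open quantum harmonic oscillator, invariant state, Weyl variation, quasi-characteristic function, linear response.

\smallskip
\noindent\textbf{MSC codes.} Primary: 81S22, 81S25; secondary: 81S30, 81Q15.

\section{Introduction}\label{sec:intro}

A quantum system can be brought into a prescribed state by coupling it to suitably chosen fields and letting it relax. For continuous variables, the basic model of this procedure is the open quantum harmonic oscillator (OQHO), described by a linear Hudson--Parthasarathy quantum stochastic differential equation (QSDE) \cite{HP}. If the dynamics matrix of the QSDE is Hurwitz and the fields are in the vacuum state, the oscillator approaches a Gaussian invariant state, which can be shaped through its quadratic Hamiltonian and linear coupling operators \cite{Y}.

In a physical device, these energy operators are only approximately quadratic and linear. The deviations can be modelled by Weyl quantization \cite{F}, that is, as superpositions of unitary Weyl operators. For such perturbations of the Hamiltonian, mean square stability was studied in \cite{SVP}, and a formal series for the invariant quasi-characteristic function (QCF) was proposed in \cite{V1}. Vladimirov, Petersen and James \cite{VPJ} allowed the coupling operators to vary as well. Their main result \cite[Theorem~2]{VPJ} is an explicit formula for the first-order correction of the invariant QCF.

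The proof in \cite{VPJ}, which is the only one known to us, starts from an integro-differential equation for the QCF of a general system, whose kernel is a weighted convolution (Theorem~1 there). The energy operators of the OQHO are encoded by derivatives of the Dirac delta function. Two distributional calculations with this kernel then give the nominal evolution operator (Lemma~1) and its perturbation (Lemma~2), after which the Duhamel formula is applied.

In the present paper, neither the kernel nor any generalized function is needed. The dissipative part of the generator has the form $\langle[h,\xi],h\rangle$, where $h$ is the vector of coupling operators and $\langle\cdot,\cdot\rangle$ is a skew bilinear form. We evaluate this form twice: on two Weyl operators, and on a Weyl operator and the nominal linear coupling. These two values and the usual commutators give both the nominal generator and its perturbation. Division by the invariant Gaussian QCF then turns the variational equation into a transport equation, whose source term contains exactly the integrands of the influence functions. No result of \cite{VPJ} is used. We also justify the infinite-horizon limit, which is taken there without an estimate.

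Several ingredients are due to others. The commutators of Weyl operators are standard \cite{F}, and the matrix function $K$ below comes from \cite{V1}. Integration along characteristics is also the last step in \cite{VPJ}, and is an instance of linear response theory for Markovian open systems \cite{ABFJ,CZ}. Averaging the perturbed generator on a test observable was used for quadratic costs in \cite{V2}, within the transverse Hamiltonian method \cite{V3}. Dividing a Weyl operator by its invariant mean is Wick ordering, which underlies the second quantization of Gaussian semigroups; see \cite{EL} and \cite[Theorem~3.4]{Li}. A perturbation calculus based on Wick-ordered monomials is developed in \cite{ENS}. Our contribution is the shorter route to the formula of \cite{VPJ}, together with the convergence arguments.

The remaining sections are arranged in the following way. Section~\ref{sec:sys} describes the oscillator and its perturbations. Section~\ref{sec:gen} evaluates the generator on the Weyl operators. Section~\ref{sec:main} states and proves the correction formula. Section~\ref{sec:more}, which is not needed for that proof, derives the moment corrections and a conditional differentiability theorem. Section~\ref{sec:conc} contains closing remarks.

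\section{Open quantum harmonic oscillator under Weyl variations}\label{sec:sys}

We keep the setting and notation of \cite{VPJ}. Let $X$ be a column vector of $n$ self-adjoint system variables. The Weyl operators $\cW_u:=\re^{iu^\rT X}$ satisfy
\begin{equation}\label{CCR}
 \cW_u\cW_v=\re^{-iu^\rT\Theta v}\cW_{u+v},\qquad u,v\in\mR^n,
\end{equation}
where $\Theta$ is a nonsingular real antisymmetric matrix. The system is driven by a vector $W$ of $m$ quantum Wiener processes in the vacuum state, with the Ito matrix
\[
 \Omega:=I_m+iJ,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes I_{m/2},
\]
so that $\Omega^\rT=\overline\Omega$. For a Hamiltonian $h_0$ and a vector $h$ of $m$ coupling operators, a system operator evolves as $\rd\xi=\cL(\xi)\rd t-i[\xi,h^\rT]\rd W$, with the generator
\begin{equation}\label{L}
 \cL(\xi):=i[h_0,\xi]+\tfrac12\big([h^\rT,\xi]\Omega h+h^\rT\Omega[\xi,h]\big).
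\end{equation}
Accordingly, the QCF $\Phi(t,u):=\bE\cW_u(t)$ is governed by
\begin{equation}\label{avg}
 \partial_t\Phi(t,u)=\bE\cL(\cW_u(t)).
\end{equation}

From now on, $h_0$, $h$, $\cL$ and $\Phi$ refer to the nominal OQHO:
\[
 h_0:=\tfrac12X^\rT RX,\qquad h:=MX,\qquad R=R^\rT\in\mR^{n\times n},\quad M\in\mR^{m\times n}.
\]
Its QSDE is $\rd X=AX\rd t+B\rd W$, where
\[
 A:=2\Theta(R+M^\rT JM),\qquad B:=2\Theta M^\rT.
\]
Since this equation is linear, second moments which are finite initially remain bounded on bounded time intervals. The matrix $A$ is assumed to be Hurwitz. We put
\[
 u_t:=\re^{tA^\rT}u,\qquad
 P:=\int_0^{\infty}\re^{tA}BB^\rT\re^{tA^\rT}\rd t,\qquad
 \Phi_*(u):=\re^{-\frac12\|u\|_P^2},
\]
where $\|u\|_P^2:=u^\rT Pu$. Thus $AP+PA^\rT+BB^\rT=0$, and $|u_t|\leqslant C\re^{-\lambda t}|u|$ for some $C,\lambda>0$. The function $\Phi_*$ is the QCF of the nominal invariant state.

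The matrix $P$ is automatically positive definite. Indeed, direct substitution gives $A\Theta+\Theta A^\rT+BJB^\rT=0$, so that $\Theta u=\int_0^\infty\re^{tA}BJB^\rT u_t\,\rd t$. If $\|u\|_P=0$, then $B^\rT u_t\equiv0$, whence $\Theta u=0$ and $u=0$.

The perturbed system has the energy operators $h_0+\eps\wt h_0$ and $h+\eps\wt h$, with the \emph{Weyl variations}
\begin{equation}\label{var}
 \wt h_0:=\int_{\mR^d}\Psi(w)\cW_{S^\rT w}\,\rd w,\qquad
 \wt h:=\int_{\mR^d}\Ups(w)\cW_{S^\rT w}\,\rd w.
\end{equation}
Here $S$ consists of $d$ rows of a permutation matrix of order $n$. The functions $\Psi:\mR^d\to\mC$ and $\Ups:\mR^d\to\mC^m$ are absolutely integrable and Hermitian (reversing the sign of $w$ conjugates them). Hence the integrals converge strongly to bounded self-adjoint operators. We denote the perturbed generator by $\cL_\eps$, and abbreviate
\[
 v:=S^\rT w
\]
in all expressions involving $w$.

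Expectations are taken only in states $\rho$ with finite second moments, for which the operators $X_k\sqrt\rho$ are Hilbert--Schmidt. Products containing $X$ are read as quadratic forms; for example, $\bE(X_k\zeta):=\operatorname{Tr}((X_k\sqrt\rho)^\dagger\zeta\sqrt\rho)$ for bounded $\zeta$. The QCF of such a state is twice continuously differentiable, and its gradient and Hessian are bounded in terms of $\bE(X^\rT X)$. Therefore, when the second moments are bounded, pointwise convergence of QCFs extends to their gradients.

\section{Action of the generator on the Weyl operators}\label{sec:gen}

For vectors $f,g$ of $m$ operators, define the skew bilinear form
\[
 \langle f,g\rangle:=\tfrac12\big(f^\rT\Omega g-g^\rT\Omega f\big).
\]
Then (\ref{L}) reads $\cL(\xi)=i[h_0,\xi]+\langle[h,\xi],h\rangle$. By bilinearity,
\begin{gather}
 \cL_\eps(\xi)=\cL(\xi)+\eps\wt\cL(\xi)+\eps^2\langle[\wt h,\xi],\wt h\rangle,\label{Leps}\\
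 \wt\cL(\xi):=i[\wt h_0,\xi]+\langle[\wt h,\xi],h\rangle+\langle[h,\xi],\wt h\rangle.\label{Lt}
\end{gather}
The next lemma contains all the operator algebra that we need. It involves the matrix function and the differential operator
\[
 K(u,v):=\Im(\re^{iu^\rT\Theta v}\Omega)=\sin(u^\rT\Theta v)I_m+\cos(u^\rT\Theta v)J,
 \qquad
 \cD:=M\Theta u+JM\partial_u.
\]

\begin{lem}\label{lem}
For all $u,v\in\mR^n$ and $a,b\in\mC^m$,
\begin{align}
 [\cW_v,\cW_u]&=2i\sin(u^\rT\Theta v)\cW_{u+v},
 &\langle a\cW_u,b\cW_v\rangle&=-i\,b^\rT K(u,v)a\,\cW_{u+v},\label{id1}\\
 [X,\cW_u]&=-2\Theta u\,\cW_u,
 &\langle a\cW_u,h\rangle&=a^\rT\cD\cW_u.\label{id2}
\end{align}
\hfill$\square$
\end{lem}

\begin{proof}
Both identities (\ref{id1}) follow from (\ref{CCR}), since
\[
 \langle a\cW_u,b\cW_v\rangle=\tfrac12b^\rT\big(\re^{-iu^\rT\Theta v}\overline\Omega-\re^{iu^\rT\Theta v}\Omega\big)a\,\cW_{u+v}.
\]
Differentiating $\cW_u\cW_v$ and $\cW_v\cW_u$ at $v=0$ gives
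\begin{equation}\label{XW}
 \cW_uX=(\Theta u-i\partial_u)\cW_u,\qquad X\cW_u=(-\Theta u-i\partial_u)\cW_u.
\end{equation}
This yields (\ref{id2}), since $\langle a\cW_u,h\rangle=\frac12a^\rT(\Omega M\cW_uX-\overline\Omega MX\cW_u)$.
\end{proof}

Consider first the nominal generator. By (\ref{id2}) and (\ref{XW}), we have $[h,\cW_u]=B^\rT u\,\cW_u$ and
\[
 i[h_0,\cW_u]=iu^\rT\Theta R(X\cW_u+\cW_uX)=2u^\rT\Theta R\,\partial_u\cW_u.
\]
Adding $\langle[h,\cW_u],h\rangle=u^\rT B\cD\cW_u$ shows that, in any state with finite second moments and QCF $\varphi$,
\begin{equation}\label{A}
 \bE\cL(\cW_u)=\fA(\varphi)(u):=u^\rT A\,\partial_u\varphi(u)-\tfrac12|B^\rT u|^2\varphi(u).
\end{equation}

For the perturbation, substitute (\ref{var}) into (\ref{Lt}). Each of the three terms is read off from Lemma~\ref{lem}, the last one with $a=-2M\Theta u$ and $b=\Ups(w)$. In the same order, they give
\begin{equation}\label{B}
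\begin{split}
 \bE\wt\cL(\cW_u)=\fB(\varphi)(u):=\int_{\mR^d}\Big(
 &-2\sin(u^\rT\Theta v)\,\Psi(w)\,\varphi(u+v)\\
 &+2i\sin(u^\rT\Theta v)\,\Ups(w)^\rT(\cD\varphi)(u+v)\\
 &+2i\,\Ups(w)^\rT K(u,v)M\Theta u\,\varphi(u+v)\Big)\rd w.
\end{split}
\end{equation}
This is the operator obtained by distributional calculus in \cite[Lemma~2]{VPJ}. The integral converges absolutely: $|\varphi|\leqslant1$, and (\ref{id2}) with the Cauchy--Schwarz inequality bounds $\cD\varphi$ on $\mR^n$ in terms of $M$ and $\bE(X^\rT X)$.

\section{First-order correction of the invariant state}\label{sec:main}

The Lyapunov equation for $P$ gives $\fA(\Phi_*)=0$, and hence
\[
 \fA(\Phi_*g)=\Phi_*\,u^\rT A\,\partial_ug
\]
for differentiable $g$. Division by $\Phi_*$ therefore turns an equation $\partial_t\varphi=\fA(\varphi)+b$ into a transport equation. Integrating the $t$-derivative of $\varphi(s+T-t,u_t)/\Phi_*(u_t)$ over $[0,T]$, we obtain
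\begin{equation}\label{transport}
 \frac{\varphi(s+T,u)}{\Phi_*(u)}=\frac{\varphi(s,u_T)}{\Phi_*(u_T)}
 +\int_0^T\frac{b(s+T-t,u_t)}{\Phi_*(u_t)}\,\rd t,\qquad s,T\geqslant0.
\end{equation}
For a continuous $b$, a solution will mean a continuous function satisfying (\ref{transport}); this is the Duhamel sense used in \cite{VPJ}. Every continuous initial condition determines exactly one solution.

Let the initial state have finite second moments, as in \cite[Lemma~1]{VPJ}. By (\ref{avg}), (\ref{A}) and the last paragraph of Section~\ref{sec:sys}, $\Phi$ is a continuously differentiable solution with $b=0$. Thus
\begin{equation}\label{nominal}
 \Phi(t,u)=\Phi(0,u_t)\,\re^{-\frac12(\|u\|_P^2-\|u_t\|_P^2)}.
\end{equation}
Following \cite{VPJ}, the first-order correction $\wt\Phi$ is defined by the variational equation, which collects the terms of order $\eps$ in the perturbed version of (\ref{avg}):
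\begin{equation}\label{vareq}
 \partial_t\wt\Phi=\fA(\wt\Phi)+\fB(\Phi),\qquad \wt\Phi(0,\cdot)=0.
\end{equation}
Its source term is continuous by dominated convergence and vanishes at $u=0$. Hence $\wt\Phi$ is well defined, and $\wt\Phi(t,0)=0$. The correction of the invariant QCF is the pointwise limit $\wt\Phi_*:=\lim_{t\to\infty}\wt\Phi(t,\cdot)$.

\begin{thm}[{\cite[Theorem~2]{VPJ}}]\label{main}
Let $A$ be Hurwitz, and let the functions $\Psi$, $\Ups$ in (\ref{var}) be Hermitian and absolutely integrable. Then, for any initial state with finite second moments, the limit $\wt\Phi_*$ exists and equals
\begin{equation}\label{formula}
 \wt\Phi_*(u)=\int_{\mR^d}\big(F(u,w)\Psi(w)+G(u,w)^*\Ups(w)\big)\rd w,\qquad u\in\mR^n,
\end{equation}
where, with $v=S^\rT w$, $u_t=\re^{tA^\rT}u$ and $D:=M\Theta-JMP$,
\begin{align*}
 F(u,w)&:=2\Phi_*(u)\Phi_*(v)\int_0^\infty\Im\re^{-u_t^\rT(P+i\Theta)v}\,\rd t,\\
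 G(u,w)&:=-2i\Phi_*(u)\Phi_*(v)\int_0^\infty
 \big(\sin(u_t^\rT\Theta v)D(u_t+v)+K(u_t,v)M\Theta u_t\big)\re^{-u_t^\rT Pv}\,\rd t.
\end{align*}
The function (\ref{formula}) is also the only continuous solution of the steady-state equation $\fA(\varphi)+\fB(\Phi_*)=0$ with $\varphi(0)=0$.
\hfill$\square$
\end{thm}

\begin{proof}
Choose $s$ such that $\|z_r\|_P^2\leqslant\frac12\|z\|_P^2$ for all $r\geqslant s$ and $z\in\mR^n$. Since $P\succ0$, formula (\ref{nominal}) shows that $(1+|z|)(|\Phi(r,z)|+|\cD\Phi(r,z)|)$ is bounded over these $r$ and $z$. It also shows that $\Phi(r,\cdot)\to\Phi_*$ and $\cD\Phi(r,\cdot)\to\cD\Phi_*$ pointwise as $r\to\infty$. Furthermore,
\[
 |\sin(u^\rT\Theta v)|=|\sin(u^\rT\Theta(u+v))|\leqslant\|\Theta\|\,|u|\,|u+v|.
\]
Hence, for $\varphi=\Phi(r,\cdot)$ with $r\geqslant s$ and for $\varphi=\Phi_*$, the integrand of (\ref{B}) is bounded by $C|u|(|\Psi(w)|+|\Ups(w)|)$, with a constant $C$ independent of $r,u,w$.

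Now apply (\ref{transport}) to (\ref{vareq}) and let $T\to\infty$. The first term on the right tends to $\wt\Phi(s,0)=0$. For fixed $u$, the second is an integral over $(t,w)$ with the integrable majorant $C'\re^{-\lambda t}(|\Psi(w)|+|\Ups(w)|)$. By dominated convergence, the limit $\wt\Phi_*$ exists, and
\begin{equation}\label{response}
 \wt\Phi_*(u)=\Phi_*(u)\int_0^\infty\beta(u_t)\,\rd t,\qquad \beta:=\fB(\Phi_*)/\Phi_*.
\end{equation}
The identities $\cD\Phi_*(z)=Dz\,\Phi_*(z)$ and $\Phi_*(u+v)=\Phi_*(u)\Phi_*(v)\re^{-u^\rT Pv}$ turn (\ref{B}) into
\begin{equation}\label{beta}
\begin{split}
 \beta(u)=\int_{\mR^d}\Phi_*(v)\re^{-u^\rT Pv}\Big(&-2\sin(u^\rT\Theta v)\Psi(w)\\
 &+2i\Ups(w)^\rT\big(\sin(u^\rT\Theta v)D(u+v)+K(u,v)M\Theta u\big)\Big)\rd w.
\end{split}
\end{equation}
Insert this into (\ref{response}) and exchange the integrals, which the same majorant permits. Since $-\re^{-u^\rT Pv}\sin(u^\rT\Theta v)=\Im\re^{-u^\rT(P+i\Theta)v}$, the result is (\ref{formula}).

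Finally, by (\ref{transport}), the steady-state equation says that $g:=\varphi/\Phi_*$ satisfies $g(u)=g(u_T)+\int_0^T\beta(u_t)\rd t$ for all $T\geqslant0$. The integral in (\ref{response}) satisfies this relation, is continuous in $u$ and vanishes at $u=0$. Letting $T\to\infty$ shows that it is the only such function.
\end{proof}

Formula (\ref{response}) is the integral $\int_0^\infty\re^{t\fA}(\fB(\Phi_*))\rd t$ of \cite{VPJ}. The theorem thus covers all three descriptions of the correction given there: as a limit, as this integral, and as a normalized steady-state solution. The last two do not involve the initial state.

\subsection*{Example}
For a damped cavity mode, take $n=m=d=2$, $\Theta=\frac12J$, $R=0$ and $M=S=I_2$. Then $A=-I_2$, $P=\frac12I_2$ and $D=0$. With $\zeta:=\frac12u^\rT\Omega w$, the substitution $x=\re^{-t}$ gives
\[
 F=2\Phi_*(u)\Phi_*(w)\Im\int_0^1\frac{\re^{-\zeta x}-1}{x}\,\rd x,\qquad
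 G=i\Phi_*(u)\Phi_*(w)\Re\Big(\overline\Omega u\int_0^1\re^{-\zeta x}\rd x\Big).
\]
As a check, $G(u,0)^*y=-iu^\rT y\,\Phi_*(u)$ for $y\in\mR^2$. This agrees with the effect of adding the constant $\eps y$ to $h$, which moves the invariant mean to $-\eps y$.
\hfill$\blacktriangle$

\section{Moment corrections and perturbed invariant states}\label{sec:more}

The corrections of the first two moments are defined by $\wt\mu:=-i\wt\Phi_*'(0)$ and $\wt P:=-\wt\Phi_*''(0)$. They can be found from (\ref{beta}) without differentiating $F$ and $G$. Let $\mathbf S(N):=\frac12(N+N^\rT)$.

\begin{cor}[{\cite[Theorem~3]{VPJ}}]
Under the hypotheses of Theorem~\ref{main}, with $\Psi=\Psi(w)$ and $\Ups=\Ups(w)$,
\begin{gather*}
 \wt\mu=-2iA^{-1}\Theta\int_{\mR^d}\Phi_*(v)\big(\Psi v-i(vv^\rT D^\rT+M^\rT J)\Ups\big)\rd w,\\
 A\wt P+\wt PA^\rT=4\int_{\mR^d}\Phi_*(v)\,\mathbf S\Big(\Psi\Theta vv^\rT P
 +i\Theta v\Ups^\rT\big(D(I_n-vv^\rT P)+M\Theta\big)-iPv\Ups^\rT JM\Theta\Big)\rd w.
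\end{gather*}
\hfill$\square$
\end{cor}

\begin{proof}
The Gaussian factor $\Phi_*(v)$ makes $\beta$ smooth. The $u$-derivatives of $\beta(u_t)$ decay exponentially in $t$, locally uniformly in $u$, so $g:=\wt\Phi_*/\Phi_*$ is smooth by (\ref{response}). It satisfies $u^\rT A\partial_ug=-\beta$ and has the expansion $g(u)=i\wt\mu^\rT u-\frac12u^\rT\wt Pu+O(|u|^3)$. Therefore,
\[
 \beta(u)=-iu^\rT A\wt\mu+u^\rT A\wt Pu+O(|u|^3).
\]
Comparison with the linear and quadratic terms of (\ref{beta}) gives the two equations.
\end{proof}

The Lyapunov equation determines $\wt P$ uniquely, and solving it under the integral sign gives the form stated in \cite{VPJ}.

Theorem~\ref{main}, like its source, concerns the variational equation. The next result relates it to the perturbed invariant states themselves. The proof follows the pattern of the generator approach to Stein's method \cite{Bar}.

\begin{thm}\label{diff}
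Let $A$, $\Psi$, $\Ups$ be as in Theorem~\ref{main}, and let
\begin{equation}\label{log}
 \int_{\mR^d}\ln(2+|w|)\big(|\Psi(w)|+|\Ups(w)|\big)\rd w<\infty.
\end{equation}
Suppose that, for all small $\eps\ne0$, states $\bE_\eps$ are given such that $\sup_\eps\bE_\eps(X^\rT X)<\infty$ and which are invariant in the sense that $\bE_\eps\cL_\eps(\cW_u)=0$ for all $u$. Then, for every $u\in\mR^n$,
\[
 \bE_\eps\cW_u=\Phi_*(u)+\eps\wt\Phi_*(u)+o(\eps),\qquad\eps\to0.
\]
\hfill$\square$
\end{thm}

\begin{proof}
By (\ref{Leps}), the QCF $\varphi_\eps(u):=\bE_\eps\cW_u$ satisfies $\fA(\varphi_\eps)+\eps b_\eps=0$, where
\[
 b_\eps(u):=\fB(\varphi_\eps)(u)+\eps\bE_\eps\langle[\wt h,\cW_u],\wt h\rangle.
\]
Since $\varphi_\eps$, $\cD\varphi_\eps$ and $\wt h$ are uniformly bounded, (\ref{id1}) and (\ref{B}) imply that $|b_\eps|\leqslant C\kappa$ with
\[
 \kappa(u):=|u|+\int_{\mR^d}\min(1,|u||w|)\big(|\Psi(w)|+|\Ups(w)|\big)\rd w.
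\]
For $c\geqslant0$ we have $\int_0^\infty\min(1,c\re^{-\lambda t})\rd t\leqslant(1+\ln(1+c))/\lambda$. Hence (\ref{log}) makes $\kappa(u_t)$ integrable over $t\geqslant0$. Letting $T\to\infty$ in (\ref{transport}) gives the exact relation
\[
 \frac{\varphi_\eps(u)}{\Phi_*(u)}=1+\eps\int_0^\infty\frac{b_\eps(u_t)}{\Phi_*(u_t)}\,\rd t,
\]
in which the integral is bounded uniformly in $\eps$. Thus $\varphi_\eps\to\Phi_*$ pointwise, and the moment bound extends this to the gradients. Dominated convergence in (\ref{B}) now gives $b_\eps\to\fB(\Phi_*)$ pointwise. By dominated convergence in $t$, the last integral tends to the one in (\ref{response}).
\end{proof}

\section{Conclusion}\label{sec:conc}

For an OQHO with a Hurwitz dynamics matrix and absolutely integrable Weyl variations, the correction formula of \cite{VPJ} has been reduced to the identities of Lemma~\ref{lem} and one integration along the flow $u\mapsto\re^{tA^\rT}u$. The two summands of the influence function $G$ are the two terms of the product rule for $\langle[h,\xi],h\rangle$, and the matrix $D$ describes the action of $\cD$ on the invariant Gaussian QCF. The existence of perturbed invariant states with bounded second moments is a hypothesis of Theorem~\ref{diff} and has not been proved here. It plays no role in Theorem~\ref{main}.

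\end{document}
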